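\documentclass[12pt,notitlepage]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small,compact]{titlesec}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\subsec}[1]{\smallskip\noindent{\bf #1}. }
\newcommand{\lft}{\mathrm{left}}
\newcommand{\rgt}{\mathrm{right}}
\newcommand{\len}{\mathrm{len}}

\title{Parallel Wavelet Tree Construction with Ropes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the wavelet tree of a length-$n$ sequence over
$[0,\ldots,\sigma-1]$, where $2\le\sigma\le n$, can be constructed
deterministically in $O(n\log\sigma)$ work and $O(\log n)$ depth, in the
work-depth model with $\Theta(\log n)$-bit words. This implies the
construction bounds in both theorems of Shun (DCC 2015). The algorithm
evaluates a single recurrence on binary trees. It needs no integer sorting
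routine, and its only primitive is prefix sum. The bounds include the
succinct rank/select structures, for which we give a self-contained
construction.
\end{abstract}

\section{Introduction}
The \emph{wavelet tree} of Grossi et al.~\cite{GGV} stores a sequence of $n$
symbols from an alphabet of size $\sigma$ in about $n\log\sigma$ bits, and
answers access, rank and select queries in $O(\log\sigma)$ work each. It is a
standard component of text indexes and range searching structures
(see~\cite{Navarro} for a survey). The first parallel constructions, due to
Fuentes-Sep\'ulveda et al.~\cite{FEFS14}, had linear depth.
Shun~\cite[Theorems 4.1 and 4.2]{Shun15} reached polylogarithmic depth, with
two algorithms that take, respectively,
\begin{enumerate}
\item[(A)] $O(n\log\sigma)$ work and $O(\log n\log\sigma)$ depth, and
\item[(B)] $O(W_{sort}(n)\log\sigma)$ work and $O(D_{sort}(n)+\log n)$ depth.
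\end{enumerate}
Here $W_{sort}$ and $D_{sort}$ are the costs of a stable integer sort.
Bound~(A) has a short proof, which partitions the sequence once per level and
pays $O(\log n)$ depth each time. To get $O(\log n)$ depth for all alphabets,
one uses~(B) with a much more elaborate tool: the randomized sort of
Raman~\cite{Raman}, or the super-linear space sort of Bhatt et
al.~\cite{Bhatt}. The work then rises to $O(n\log\log n\log\sigma)$.

In this paper, one elementary argument takes the place of both algorithms and
of the sorting results. We keep the sequence of each node in a binary tree (a
\emph{rope}) instead of an array. A rope is partitioned by a single pass from
its leaves to its root, so the pass for each level can run one step behind the
pass for the previous level. This gives $O(n\log\sigma)$ work and $O(\log n)$
depth, deterministically, for every $2\le\sigma\le n$
(Theorem~\ref{thm:main}). Bound~(A) follows, and so does~(B) for every choice
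of sort, because $W_{sort}(n)=\Omega(n)$. We then construct the rank/select
structures, and finish with wavelet matrices and trees of other shapes. Our
contribution is theoretical, and we have not implemented the algorithm.

\section{Preliminaries}
As in~\cite{Shun15}, \emph{work} counts operations and \emph{depth} counts
synchronous parallel steps~\cite{JaJa}. Words have $\Theta(\log n)$ bits,
concurrent reads are allowed, and logarithms are binary. We use one known
result: all \emph{prefix sums} of $m$ word-sized integers can be computed in
$O(m)$ work and $O(\log m)$ depth~\cite{JaJa}.

The input is $S[0],\ldots,S[n-1]$, with symbols in $[0,\ldots,\sigma-1]$ and
$2\le\sigma\le n$. Let $L=\lceil\log\sigma\rceil$ and $H=\lceil\log n\rceil$,
so that $L\le H$. We read a symbol as a string of $L$ bits, with bit~$0$ the
most significant.

A \emph{node} on level $l<L$ of the wavelet tree is a string $v$ of $l$ bits.
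The root is the empty string $\lambda$, and the children of $v$ are $v0$ and
$v1$ if $l+1<L$. Let $P_v$ be the increasing list of positions $i$ such that
$S[i]$ begins with $v$. The \emph{bitmap} $B_v$ lists bit $l$ of $S[i]$ for
$i\in P_v$. Nodes with empty bitmaps are regarded as absent. The lists on each
level partition the positions, so $\sum_v|P_v|=nL$.

The output has three components. The first is the concatenation $B$ of the
bitmaps in breadth-first order. The second is the starting point $s_v$ and the
length of each $B_v$ in $B$, which take $O(\sigma\log n)$ bits. The third is a
structure of $o(nL)$ bits that answers two queries on $B$ in constant work:
\emph{rank} (the number of occurrences of a bit up to a position) and
\emph{select} (the position of a given occurrence of a bit). A query on $B_v$
becomes a query on $B$ after shifting by $s_v$ and by the rank just before
$s_v$, so this one structure serves all nodes.

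\section{Related Work}
Labeit et al.~\cite{LSB} give a recursive form of Shun's first algorithm,
which attains~(A) with less memory. Domain
decomposition~\cite{FEFS14,FEFS17,LSB,FKL} builds wavelet trees for pieces of
the input and concatenates them node by node. It keeps a table of $\sigma$
entries per piece, and with $O(n\log\sigma)$ work its depth is
$O(\sigma+\log n)$~\cite[Table 1]{Shun17}. Fischer et al.~\cite{FKL} give
simple algorithms based on histograms, whose depth bounds are also at least
linear in $\sigma$. Shun~\cite{Shun17} lowers the work below $n\log\sigma$ by
packing symbols into words, which we do not attempt.

Our ingredients are known in other settings. Ropes are described by Boehm et
al.~\cite{Ropes}, and parallel functional languages use them for operations
such as filtering~\cite{LTS}. Saving a logarithmic factor by pipelining passes
over a tree is the idea of Paul et al.~\cite{PVW} and of Cole's merge
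sort~\cite{Cole}. The work closest in method is that of Blelloch and
Reid-Miller~\cite{BRM}, who pipeline recursive programs on trees.
Recurrence~\eqref{eq:split} below can also be read as the familiar union of
binary tries (see, e.g.,~\cite{OG}; it is folklore as ``segment tree
merging''), or as domain decomposition with pieces of length one. We are not
aware of an earlier wavelet tree construction that combines these ideas.

\section{Parallel Wavelet Tree Construction}\label{sec:alg}
This section computes $B$ and the starting points. The rank/select structure
is added in Section~\ref{sec:rs}.

A \emph{rope} is either empty ($\emptyset$), a \emph{leaf}, or a \emph{pair}
$z$ that points to two non-empty ropes $z.\lft$ and $z.\rgt$, called its
\emph{parts}. It represents the sequence of its leaves from left to right, and
stores their number as $z.\len$. The \emph{concatenation} $x\cdot y$ returns
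$x$ if $y=\emptyset$, returns $y$ if $x=\emptyset$, and otherwise creates a
pair with parts $x$ and $y$. It takes constant work.

There is one leaf $(l,i)$ for every level $l$ and position $i$. Each rope $z$
will also have two \emph{children} $z[0]$ and $z[1]$, which hold the positions
that it sends left and right in the wavelet tree. We set $(l,i)[c]=(l+1,i)$ if
$l+1<L$ and bit $l$ of $S[i]$ is $c$. All other children of leaves, and both
children of $\emptyset$, are empty. To \emph{split} a pair $z$ is to compute
\begin{equation}\label{eq:split}
z[c]=z.\lft[c]\cdot z.\rgt[c]\qquad\text{for } c=0,1 .
\end{equation}

The algorithm, \emph{ropeWT}, appears in Figure~\ref{fig:alg}. It concatenates
the leaves of level~$0$ along a balanced tree (Line~3). Meanwhile, \emph{every
pair is split in the round after it is created} (Line~4), including the pairs
that splitting itself creates. The thread that creates a pair can go on to
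split it, forking once for the two values of $c$; the Appendix gives an
alternative with plain arrays. Finally, each node finds its rope and writes it
out (Lines~5--7).

\begin{figure}[t]
\small
\begin{tabbing}
00:\quad\=\quad\ \ \=\kill
\>\textbf{procedure} \textsc{ropeWT}$(S,n,\sigma)$\\
1:\>Round $0$: create the leaves; set $X_0[i]=(0,i)$ for $i<n$, and $X_0[i]=\emptyset$ for $n\le i<2^H$\\
2:\>\textbf{for} round $t=1$ to $H+L$ \textbf{do}\\
3:\>\>\textbf{if} $t\le H$ \textbf{then parfor} $0\le j<2^{H-t}$ \textbf{do} $X_t[j]=X_{t-1}[2j]\cdot X_{t-1}[2j+1]$\\
4:\>\>\textbf{parfor} each pair $z$ created in round $t-1$ \textbf{do} split $z$\\
5:\>\textbf{parfor} each node $v=c_1\cdots c_l$ \textbf{do} $R_v=R[c_1]\cdots[c_l]$, where $R=X_H[0]$\\
6:\>Compute all $s_v$ by a prefix sum of the values $R_v.\len$ in breadth-first order\\
7:\>\textbf{parfor} each node $v$ with $R_v\ne\emptyset$ \textbf{do} \textsc{Write}$(R_v,s_v)$\\[5pt]
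\>\textbf{procedure} \textsc{Write}$(z,s)$\\
8:\>\textbf{if} $z$ is a leaf $(l,i)$ \textbf{then} $B[s]={}$bit $l$ of $S[i]$\\
9:\>\textbf{else} run \textsc{Write}$(z.\lft,s)$ and \textsc{Write}$(z.\rgt,s+z.\lft.\len)$ in parallel
\end{tabbing}
\vspace{-10pt}
\caption{ropeWT: wavelet tree construction by splitting ropes.}
\label{fig:alg}
\end{figure}

\subsec{Timing}
We claim that the arguments of every concatenation in round $t$ are ready by
the end of round $t-1$. This is clear on Line~3. On Line~4, the pair $z$ was
created in round $t-1$, so by induction its parts existed by the end of round
$t-2$. Each part is therefore a leaf, or a pair that was split by the end of
round $t-1$. In both cases its children are ready, as claimed.

In particular, a pair is created later than its parts, so a pair created in
round $t$ has height at most $t$. Pairs on level~$0$ are created by round $H$,
and each pair on level $l+1$ is created one round after some pair on level
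$l$. Hence all pairs are created by round $H+L-1$ and split by round $H+L$,
and all ropes have height $O(\log n)$.

\subsec{Correctness}
Let $z$ be a rope on level $l<L-1$. By~\eqref{eq:split} and induction on the
height of $z$, the rope $z[c]$ lists, in their original order, those positions
$i$ of $z$ for which bit $l$ of $S[i]$ is $c$. Since $R_\lambda$ lists all
positions in order, $R_v$ lists $P_v$ for every node $v$. So Line~6 finds the
right starting points, and Line~7 writes $B_v$ starting at $s_v$.

\subsec{Work and depth}
A concatenation contains each of its non-empty arguments. Thus the pairs
created on Line~3 all lie in $R_\lambda$, and the pairs created by splitting
the pairs of $R_v$ all lie in $R_{v0}$ or $R_{v1}$. Every pair therefore lies
in some $R_v$. A non-empty rope has fewer pairs than leaves, so there are
fewer than $\sum_v|P_v|=nL$ pairs.

Each pair and each leaf costs constant work on Lines~1, 4 and~7--9. Line~3
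costs $O(n)$ in total, and Lines~5--6 cost $O(\sigma L)$. The work is
therefore $O(nL)$. Each of the $H+L$ rounds has constant depth, Lines~5--6
have depth $O(L)$, and the depth of \textsc{Write} is proportional to the
height of its rope. The depth is therefore $O(\log n)$. We write each bit of
$B$ to its own cell, and afterwards all words collect their $O(\log n)$ bits
in parallel. This avoids write conflicts within the same bounds.

Applying Theorem~\ref{thm:rs} below to $B$ completes the proof of the main
result.

\begin{theorem}\label{thm:main}
For $2\le\sigma\le n$, the wavelet tree of a length-$n$ sequence over
$[0,\ldots,\sigma-1]$, with its rank/select structure, can be constructed
deterministically in $O(n\log\sigma)$ work and $O(\log n)$ depth.
\end{theorem}

\subsec{Space usage}
The algorithm uses $O(n\log\sigma)$ words, as does Shun's algorithm for~(B).
His algorithm for~(A) uses $O(n)$ words, and we match this by changing the
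schedule. Treat the levels one at a time: write out a level, give its $n$ bits
their own rank/select structure, split its ropes from the leaves upward, and
discard them. Only two levels of ropes exist at once, and each level takes
$O(n)$ work and $O(\log n)$ depth.

\section{Parallel Construction of Rank/Select Structures}\label{sec:rs}
We use the sampling schemes of Jacobson~\cite{Jacobson} for rank and
Clark~\cite{Clark} for select. For select, each stretch of the bitmap is given
storage proportional to its length, an idea found in Vigna's
select9~\cite{Vigna}. All addresses are then given by a formula, and one
prefix sum suffices for the whole construction.

Let $B$ have $N$ bits. We may assume $N\ge2^{16}$, so that
$b=\lfloor\frac12\sqrt{\log N}\rfloor\ge2$. A table stores all rank and select
answers for all strings of $b^2$ bits. There are at most $N^{1/4}$ such
strings, so the table has $o(N)$ bits. Filling each entry by a sequential scan
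takes $o(N)$ work and $O(\log N)$ depth in total. The table also locates the
leading~1 of an $O(\log N)$-bit integer in $O(1)$ look-ups, so we can evaluate
$\lceil\log r\rceil$ in constant work.

\subsec{Rank}
At every multiple of $b^4$ we store the rank in full. At every multiple of $b$
we store it relative to the last full value, in $O(\log b)$ bits. The total is
$O(N\log N/b^4+N\log b/b)=o(N)$ bits. A query adds these two values and one
table entry.

\subsec{Select}
Fix a bit $c$, and let $p_0<\cdots<p_m$ be its positions. By appending fewer
than $b^4$ copies of $c$, we may assume that $b^4$ divides $m$. We store $p_j$
in full whenever $b^4$ divides $j$, in $o(N)$ bits altogether. We cut
$p_0,\ldots,p_{m-1}$ into \emph{large groups} of $b^4$ consecutive entries,
and also into \emph{small groups} of $b$. A group that starts at position $p$
has \emph{span} $r$ if the first entry after the group is $p+r$.

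A large group stores every $b$th one of its entries. A small group stores all
of its entries if $r\ge b^2$, and none otherwise. Entries are stored relative
to $p$, in $\lceil\log r\rceil$ bits each. A group that stores $k>0$ entries
has $r\ge kb$ and $kb\in\{b^2,b^4\}$. Since $(\log x)/x$ decreases for
$x\ge4$, its number of bits is
\[
k\lceil\log r\rceil\;\le\;2kr\,\frac{\log(kb)}{kb}\;\le\;\delta r,
\qquad\text{where }\delta=\frac{8\lceil\log b\rceil}{b}=o(1).
\]
We keep one bit array for the large groups and one for the small groups, and a
group writes its entries from address $\lfloor\delta p\rfloor$ onward. The
next group of its kind starts at
$\lfloor\delta(p+r)\rfloor\ge\lfloor\delta p\rfloor+\lfloor\delta r\rfloor$,
so groups do not overlap. Each array has $O(\delta N)=o(N)$ bits.

Suppose a query asks for a value $p_j$ that is not stored in full. If $b$
divides $j$, the two full values around it give $p$ and $r$ for its large
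group, and hence the address and width of its entry. Otherwise, we use the two
multiples of $b$ around $j$ to get $p$ and $r$ for its small group. If
$r\ge b^2$ we read the entry. If not, we look up the answer from the $b^2$
bits of $B$ that start at $p$. All cases take constant work.

\subsec{Construction}
One prefix sum on $B$ gives every rank, and each position then uses its rank
to write itself into the list $p_0,\ldots,p_m$ for its bit. Now the value,
width and address of every stored number can be computed in constant work. All
numbers write out their $O(\log N)$ bits in parallel, one bit to a cell, and
the cells are packed into words as before. The total number of bits is $O(N)$,
which proves the bound used in Section~\ref{sec:alg}.

\begin{theorem}\label{thm:rs}
With $\Theta(\log N)$-bit words, a structure of $o(N)$ bits that supports
constant-work rank and select on a given $N$-bit string can be constructed
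deterministically in $O(N)$ work and $O(\log N)$ depth.
\end{theorem}

\section{Extensions}
Level $l$ of the \emph{wavelet matrix}~\cite{CN} is the concatenation of the
bitmaps $B_v$ with $|v|=l$, ordered by the reversal of $v$~\cite{FKL}. Using
this order on Line~6 constructs the matrix within the bounds of
Theorem~\ref{thm:main}. Rank queries supply the number of 0's on each level.

A \emph{Huffman-shaped wavelet tree}~\cite{FGGV} replaces the $L$-bit strings
by the words of a prefix code. Suppose we are given the code tree, with
$O(\sigma)$ nodes and height $h$, and constant-work access to the bits of the
codewords. We create one leaf for each bit of the codeword of each $S[i]$, and
run $H+h$ rounds. The analysis of Section~\ref{sec:alg}, with $h$ in place of
$L$, gives $O(nh)$ work and $O(h+\log n)$ depth. This does not count the cost
of finding the code.

\appendix
\section{Appendix: Running ropeWT with plain arrays}
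The work-depth model does not charge for assigning operations to processors,
so Theorem~\ref{thm:main} does not depend on this appendix. Here we show that
ropeWT hides no cost in that assignment or in memory allocation.

Let $I_{h,j}=[j2^h,(j+1)2^h)$. A pair created as $X_h[j]$ gets the label
$(h,j,\lambda)$. If $z$ has label $(h,j,v)$, a pair newly created as $z[c]$
gets the label $(h,j,vc)$. Labels are distinct. By induction, the pair
$(h,j,v)$ is created in round $h+|v|$, and its two parts list the positions of
$P_v$ in the two halves of $I_{h,j}$. The \emph{key} of a pair is the first
position in its right part. It is available in constant work if every rope
stores its first position.

\subsec{Memory}
Distinct pairs of a rope correspond to distinct gaps between consecutive
leaves, and the ropes $R_v$ on one level have no leaf in common. Hence pairs
on the same level have distinct keys. We store each pair in an $L\times n$
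array, indexed by its level and key.

\subsec{Scheduling}
A pair created in round $t$ records itself in an array $A_t$, and Line~4 loops
over $A_{t-1}$, skipping empty cells.

For $t\le2L$, the array has length $n$ and is indexed by key. Suppose that two
pairs $(h,j,v)$ and $(h',j',v')$ of the same round had the same key $i$. Their
levels differ, say $|v|<|v'|$, and so $h>h'$. Both $v$ and $v'$ are prefixes
of $S[i]$, so $P_{v'}\subseteq P_v$. The interval $I_{h',j'}$ contains $i$,
and so lies in the right half of $I_{h,j}$. Its own left half contains a
position of $P_{v'}$ smaller than $i$. This contradicts $i$ being the key of
$(h,j,v)$.

For $t>2L$, the index is the binary number formed by a~1, then $j$ written in
$H-h$ bits, then $v$. It has $1+H-t+2|v|$ bits, so it determines $|v|$ and
hence the whole label. An array of length $2^{H+2L-t}$ suffices.

The arrays have total length at most $2Ln+2^H=O(nL)$. To replace
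\textsc{Write}, give each non-empty $R_v$ the offset $s_v$ and visit the
arrays in decreasing order of $t$, with each pair passing offsets to its parts
as on Line~9. This order is valid because a pair is created later than its
parts. A last loop over the leaves writes $B$. Every parallel step is now a
loop over a fixed range of indices, so ropeWT runs in
$O((n\log\sigma)/P+\log n)$ time on a concurrent-read, exclusive-write PRAM
with $P$ processors.

\end{document}
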